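# Trading Bits for Noise in Three-Server Aggregation: A Sharp Law for Replicated Privacy Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Three-server federated learning systems such as Clover obtain differential privacy (DP) by adding noise in replicated secret-shared form. Each server knows part of this noise, so its variance exceeds a trusted curator's by a factor $\omega$. Servers that do not communicate need $\omega=3$, while Clover spends several field elements per coordinate to reach $\omega=3/2$. We ask how much noise each communicated bit can remove.

We prove that every protocol built on pairwise shared randomness must exchange at least
$$\Lambda(\omega)=\frac32\log_2\frac{4\omega^2}{3(\omega-1)(\omega+3)}$$
bits per coordinate, in the limit of fine discretization and a large modulus. The bound is tight up to a constant factor for all $1<\omega<3$. Near $\omega=1$ its leading constant is exact: the factor $1+\xi$ costs $(\frac32+o(1))\log_2(1/\xi)$ bits, whatever the field size, noise scale and statistical security level, even against a malicious server. Asymptotically, one more bit per coordinate from each server divides the excess variance by four.

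## 1 Introduction

Clover [1] aggregates sparse gradient updates on three servers using replicated secret sharing (RSS) over $\mathbb Z_p$. Before opening the aggregate, the servers add a $d$-dimensional noise vector shared in the same way. Replication matters, because it lets two honest servers detect tampering at the opening.

The noise must protect clients against each server, and a server can subtract whatever it knows. We call the resulting inflation of the variance the *overhead*. Three operating points are known.

- If each pair of servers derives one share from a common seed, the overhead is 3. ViSA [2] recently showed that this is optimal without communication.
- Clover lets each server sample a noise vector and secret-share it. The overhead is $3/2$. Even with seed compression, this takes three field elements per coordinate, or 183 bits in Clover's field.
- Secure sampling protocols [4–6] reach overhead 1 at a higher cost.

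These points do not tell us what the communication is needed for. Could a vanishing number of bits per coordinate beat 3? Could a bounded number reach 1? We show that both answers are no, and we determine the cost in between.

The lower bound rests on one observation. The noise can be small only if its three shares nearly cancel, and any two shares can be correlated, given the third, only through messages from the one server that holds both. We turn this into a bound through an entropy inequality in which different terms are conditioned on different views.

For the upper bound, the servers draw two wide Gaussian shares, and the fractional part of the third, from their seeds. Only the integer part of the third share is communicated. The secret computation that determines it is amortized to a lower-order cost.

Our contributions, compared with earlier work in Table 1, are as follows.

- We give a lower bound at every communication rate. To our knowledge, only rate zero was understood before.
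- We construct a generator that matches the bound's leading term as the overhead tends to 1, and we make it maliciously secure at no extra rate.
- We construct a second generator whose rate is within a factor $3/2+o(1)$ of the bound as the overhead tends to 3.

**Table 1: Generating replicated noise.**

| Generator | Overhead | Total bits per coordinate |
|---|---|---|
| Pairwise seeds [2] | $3$ | $0$ |
| Clover, semi-honest [1] | $3/2$ | $\ge3\log_2p$ |
| Secure samplers [4–6] | $1$ | grows with the required precision |
| Section 6.2 | $2$ | $0.585$ |
| Section 6.1 | $1+\xi$ | $\frac32\log_2\frac1\xi+(\log\log\frac1\xi)^{O(1)}$ |
| Any generator | $1+\xi$ | $\ge\frac32\log_2\frac1{3\xi}$ |

## 2 Related Work

Distributed noise generation goes back to Dwork et al. [3]. Later work reduces the cost of sampling inside secure computation [4–6] or derives noise from predistributed keys [7]. Correlated Gaussian noise [8] and Gaussian secret shares [9] have been studied for other purposes. These works do not relate the variance overhead to the communication between servers.

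The closest result is that of Wang et al. [2], who prove that the factor 3 is optimal for communication-free noise verified by replication. It corresponds to the endpoint $\Lambda(3)=0$ of our curve.

Our bound on the correlation between two views is in the style of Data, Prabhakaran and Prabhakaran [10]. The divergence of $\Lambda$ at 1 is a quantitative relative of the impossibility of perfect secret sharing over the integers [11]. The entropy inequality uses Stam's heat-flow method [12], as applied to Brascamp–Lieb inequalities in [13].

The constructions also use known ideas: square-root private retrieval [14], correction of sparse errors by low-rank products [15], lifting of shares to the integers with small error [16], Gaussian sampling on lattice cosets [17], lazy precision [18], linear hashing of a distributed sum [19], and channel synthesis [20].

## 3 Background

### 3.1 Differential Privacy

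Let $D_\alpha$ denote Rényi divergence, and let $\lfloor\cdot\rceil$ denote rounding to the nearest integer.

**Definition 1.** A view $V$ and a noise vector $\eta\in\mathbb Z_p^d$ form a *$\sigma$-private pair* if, for all $\alpha>1$ and $\Delta\in\mathbb Z^d$,
$$D_\alpha\big((V,\eta+\Delta)\,\|\,(V,\eta)\big)\le\frac{\alpha\|\Delta\|^2}{2\sigma^2}.$$

This is the guarantee that a curator obtains from discrete Gaussian noise with parameter $\sigma$ [21]. The definition does not require $\eta$ to be Gaussian. We use the following standard sufficient condition.

**Lemma 1.** *Suppose that, given $V$, the coordinates of $r\in\mathbb R^d$ are independent, each with a density $e^{-\Psi}$ satisfying $\Psi''\le1/\sigma^2$. Then $(V,\lfloor r\rceil+f(V)\bmod p)$ is $\sigma$-private for every integer-valued $f$.*

*Proof.* Concavity of $\Psi(x)-x^2/(2\sigma^2)$ gives
$$\alpha\Psi(x-a)\ge(\alpha-1)\Psi(x)+\Psi(x-\alpha a)-\frac{\alpha(\alpha-1)a^2}{2\sigma^2}.$$
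Hence $\int e^{-\alpha\Psi(x-a)+(\alpha-1)\Psi(x)}dx\le e^{\alpha(\alpha-1)a^2/(2\sigma^2)}$. Multiply over coordinates and average over $V$. Rounding commutes with integer shifts, so the rest is post-processing. ∎

### 3.2 Replicated Secret Sharing

Throughout, $\{i,j,l\}=\{0,1,2\}$. A value is split as $y_0+y_1+y_2$, and share $y_i$ is held by the two servers *other than* $\mathcal S_i$. Additive shares of a product of two replicated values can be computed locally, over any commutative ring.

A *stored bit* is a bit shared in this way over $\mathbb F_2$. Given pairwise randomness, the following hold [22].

- XORs, fresh secret random bits, and storing a bit known to two servers are free.
- A quadratic form in stored bits costs three bits, regardless of its length.
- Revealing a stored bit to a server costs one bit.
- A server's view can be simulated perfectly from the bits it knew and the bits revealed to it.

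### 3.3 Information-Theoretic Tools

We write $H$ for entropy and $h$ for differential entropy, both in nats. In (F1) and (F2), $X\in\mathbb R^n$ is bounded with $h(X|V)$ finite, $G$ is an independent standard Gaussian, and $X_t=X+\sqrt t\,G$.

- **(F1) Entropy power inequality [12].** $e^{2h(X_t|V)/n}\ge e^{2h(X|V)/n}+2\pi et$.
- **(F2) De Bruijn's identity [12, 23].** The function $h(X_t|V)$ is continuous for $t\ge0$. For $t>0$ its derivative is $\frac1{2t}\mathbb E\|\mathbb E[G\mid V,X_t]\|^2$.
- **(F3) Continuity [24].** If $Y$ takes at most $N$ values, changing the law of $(V,Y)$ by $\delta\le1/2$ in total variation changes $H(Y|V)$ by $O(\delta\ln(N/\delta))$.
- **(F4) Small integers.** A random $\nu\in\mathbb Z^d$ with $\mathbb E\|\nu\|_1\le\beta d$, where $\beta\le1/2$, has $H(\nu)=O(d\beta\ln(1/\beta))$.
- **(F5) Soft covering [20].** Let $(X,Y)$ be a nondegenerate Gaussian pair, and let $b$ exceed its mutual information in bits. Draw $d$ independent copies, and plant $Y^d$ at a uniform position in a codebook of $2^{\lceil bd\rceil}$ words, the others being independent copies of $Y^d$. As $d\to\infty$, the joint law of $X^d$ and the codebook approaches the product of its marginals in total variation.

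## 4 Problem Statement

### 4.1 System Model

The servers have unlimited public and private coins. For each $i$, the two servers other than $\mathcal S_i$ also share an independent infinite random string $T_i$, which models a pairwise pseudorandom stream.

A *generator* is a protocol over private channels with a fixed message schedule and any number of rounds. It ends with shares $y_0,y_1,y_2\in\mathbb Z_p^d$, each output by both of its holders. Its noise $\eta$ is their sum, represented in $(-p/2,p/2)^d$. Its *rate* is the total number of bits sent, divided by $d$. Local computation is not charged.

### 4.2 Threat Model and Guarantees

One server is corrupted and computationally unbounded. It is semi-honest except in Section 7. Let $V_i$ be the view of $\mathcal S_i$.

**Definition 2.** A generator is *$(\sigma,\delta)$-private* if each $(V_i,\eta)$ is within total variation distance $\delta$ of a $\sigma$-private pair. Its *overhead* is $\mathbb E\|\eta\|^2/(d\sigma^2)$.

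**Definition 3.** A pair $(R,\omega)$ is *achievable* if the following holds for every $\gamma>0$, all sufficiently large $\sigma$, every odd prime $p$ and every $\delta>0$. For all sufficiently large $d$, some $(\sigma,\delta)$-private generator has rate at most $R+\gamma$ and overhead at most $\omega+\gamma$. We write $R^*(\omega)$ for the infimum of the achievable rates.

## 5 Communication-Efficient Share Conversion

### 5.1 Design Rationale

Our main generator samples one small secret integer per coordinate by a Boolean circuit. It then needs additive shares of these integers.

**Strawman approach.** The servers could run the circuit at full precision and apply a standard share conversion. The cost per coordinate would then grow with the statistical parameter $\lambda$ and the target modulus, and would exceed the entire budget $\Lambda(\omega)$.

**Our insight.** We work at low precision and tolerate a few errors, whose locations stay secret. In an $n\times n$ array of blocks, one secret block can be read or corrected at a cost proportional to $n$, because RSS evaluates quadratic expressions almost for free. Repeating this on growing blocks drives the error down at a summable cost.

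### 5.2 Detailed Construction

**Lemma 2.** *Let the integers $Z_1,\dots,Z_d$ be determined by $d$ independent sequences of freely stored bits. Suppose that, for a constant $a$ and every $h\ge h_0\ge2$, a circuit $\Gamma_h$ with at most $h^a$ gates and inputs returns either $Z_k$, as an $O(h)$-bit integer, or $\bot$. Suppose also that it returns $\bot$ with probability at most $2^{-h/a}$.*

*Then, with $h_0^{O(1)}d+(h_0\lambda\log d)^{O(1)}$ bits of communication, each $\mathcal S_i$ can obtain $x_i\in\mathbb Z^d$ such that $x_0+x_1+x_2=Z$ except with probability $2^{-\lambda}$. Each server's view can be simulated perfectly from the bits it knew initially.*

We describe the protocol here and analyze it in Appendix B.

**Lifting.** To *lift* a stored integer $z$ with $|z|<2^\ell$ at precision $h$, put $L=2^{\ell+h}$ and $L'=2^hL$. Draw secret uniform integers $m\in[0,L)$ and $m'\in[0,L')$, and compute
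$$z_0=(z+m)\bmod L,\qquad z_1=-\big((m+m')\bmod L'\big),\qquad z_2=m'.$$
Reveal $z_i$ to the two servers other than $\mathcal S_i$, and store the *realized value* $z_0+z_1+z_2$.

The realized value equals $z$ unless a reduction wraps, which has probability at most $2^{1-h}$. The joint law of any two $z_i$ does not depend on $z$. The cost is $O(\ell+h)$.

**Blocks.** Let $b_0\ge h_0$ be a sufficiently large power of four. Put $n_t=b_t^\kappa$ and $b_{t+1}=n_t^2b_t$, where the integer $\kappa\ge1$ depends only on $a$. A level-$t$ block has $b_t$ coordinates and carries a stored error flag. A level-$(t+1)$ block is an $n_t\times n_t$ array of level-$t$ blocks.

**Level 0.** On each coordinate, evaluate $\Gamma_{b_0}$ and lift the result at precision $b_0$, treating $\bot$ as zero. This initializes additive shares of a vector $x$. Flag every block in which a circuit returned $\bot$ or a lift failed.

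**From level $t$ to level $t+1$.** The *record* of a level-$t$ block consists of the realized values of all lifts made within it at levels up to $t$, together with the bits that $\Gamma_{b_t}$ reads on its coordinates. In each level-$(t+1)$ block, repeat the following $\sqrt{b_t}$ times.

1. Obliviously select the first flagged sub-block and clear its flag. Store its row and column as indicator vectors $e,f\in\{0,1\}^{n_t}$. Both are zero if no flag is set.
2. Fetch its record. For a record bit $Y_{uv}$, compute $\sum_vY_{uv}f_v$ for every row $u$, and take the inner product of the results with $e$.
3. From the record, use $\Gamma_{b_t}$ to compute the residual $D=Z-x$ on that sub-block.
4. Lift all $e_u$ and all $f_vD_k$ at precision $b_t$. Locally add shares of the product of these two lifts to coordinate $k$ of sub-block $(u,v)$.

Flag the new block if a flag remains, a lift failed, or a circuit returned $\bot$ on a selected sub-block.

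## 6 Noise Generation with Semi-Honest Security

### 6.1 The High-Rate Generator

**Overview.** The servers produce real shares $r_0,r_1,r_2$ of scale $S$ whose sum has scale $s=\sqrt\xi\,S$. The two shares that a server sees then reveal about a $\xi$ fraction of the variance of the sum at most.

**Construction.** Fix $\xi\le1/16$. Let $s$ be the least power of two with $s\ge\log_2(1/\xi)$, and put $S=s/\sqrt\xi$. Choose a prime $q\in(8Sd,16Sd]$ and a public uniform matrix $M$ over $\mathbb F_q$ with $d$ columns and $\lceil(d\log_2(23S)+\lambda)/\log_2q\rceil$ rows.

**Algorithm 1.**

1. For each coordinate, draw $r_0,r_1\sim\mathcal N(0,S^2)$ from $T_0,T_1$ respectively, and draw a uniform $u\in[0,1)$ from $T_2$. Let $\varphi=\{r_0\}+\{r_1\}+u$, where braces denote fractional parts.
2. Using Lemma 2, obtain additive shares $x_i$ of a vector $Z$ with coordinate laws $\Pr[Z_k=z]\propto e^{-(z+\varphi_k)^2/(2s^2)}$. Server $\mathcal S_2$ subtracts $\lfloor r_0\rfloor+\lfloor r_1\rfloor$ from $x_2$. The servers now share $W=Z-\lfloor r_0\rfloor-\lfloor r_1\rfloor$.
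3. Draw a uniform mask $\mu$ from $T_0$. Server $\mathcal S_2$ sends $Mx_2+\mu$ to $\mathcal S_0$. Then $\mathcal S_0$ sends $M(x_0+x_2)+\mu$ to $\mathcal S_1$, and $\mathcal S_1$ sends $Mx_1-\mu$ to $\mathcal S_0$.
4. Servers $\mathcal S_0$ and $\mathcal S_1$ now know $MW$. They decode $W$ as the first integer vector of $\ell_1$-norm at most $4Sd$ with this hash, or as zero if there is none. They set $r_2=u+W$.
5. Output $y_i=\lfloor\tau r_i\rceil\bmod p$, where $\tau=\sigma\sqrt{1+2\xi}/s$.

### 6.2 The Low-Rate Generator

**Overview.** With less than one bit per coordinate, the servers can still make two shares slightly anticorrelated with the third. For $0<a\le1/2$, the target law in each coordinate is
$$r_0\sim\mathcal N\Big(0,\frac1{1-2a^2}\Big),\qquad r_1=-ar_0+N_1,\qquad r_2=-ar_0+N_2,\tag{1}$$
where $N_1,N_2$ are independent standard Gaussians.

**Construction.** Draw $r_0$ from $T_0$. Draw codebooks for $r_1$ and $r_2$, of the size in (F5), from $T_1$ and $T_2$. Server $\mathcal S_2$ picks a word $r_1$ with probability proportional to the likelihood of $r_0$ given that word, and sends its index to $\mathcal S_0$. Server $\mathcal S_1$ does the same for $r_2$. The outputs are $y_i=\lfloor\sigma r_i\rceil\bmod p$.

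## 7 Achieving Malicious Security

Clover checks locally sampled noise with a statistical test. In Algorithm 1 no server makes a private random choice, so every message has exactly one correct value and can be verified exactly. We use distributed zero-knowledge proofs for this.

**(F6) [25, 26].** Suppose that one server knows a vector over a finite field $\mathbb F$, and that each entry is also known to another server. There is a protocol that reveals only whether the vector satisfies a public system of quadratic equations. It is secure with abort against one malicious server, with statistical error $2^{-\lambda}$. Its communication is polynomial in $\lambda$, $\log|\mathbb F|$ and the logarithm of the size of the system.

**Construction.** After each round of Algorithm 1, every server proves that its messages in that round were correct. A server aborts as soon as a proof fails.

**Proposition 3.** *The modified protocol sends $o(d)$ additional bits. Up to statistical error $2^{-\lambda}$, each honest server either aborts or outputs its shares from the semi-honest execution, and the corrupted server's view can be simulated from its semi-honest view.*

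The proof is in Appendix C.

## 8 Theoretical Analysis of Noise and Communication

Theorem 4 collects the results. It is proved in Appendix A.

**Theorem 4.**

- **Lower bound.** *Fix $R\ge0$. Every $(\sigma,\delta)$-private generator of rate at most $R$ has overhead at least*
$$\frac{3}{1+2\sqrt{1-2^{-2R/3}}}-o(1),$$
*where $o(1)\to0$, uniformly in $d$, as $\sigma\to\infty$, $\sigma/p\to0$ and $\delta\ln p\to0$. Hence $R^*(\omega)\ge\Lambda(\omega)$ for $1<\omega\le3$.*

- **High rate.** *As $\xi\to0$,*
$$\tfrac32\log_2\tfrac1{3\xi}\ \le\ R^*(1+\xi)\ \le\ \tfrac32\log_2\tfrac1\xi+\big(\log\log\tfrac1\xi\big)^{O(1)}.$$

- **Low rate.** *For $0<a\le1/2$,*
$$R^*\Big(\frac{3-4a}{1-2a^2}\Big)\le\log_2\frac{1-a^2}{1-2a^2}.$$

*Consequently $R^*(\omega)=\Theta(\Lambda(\omega))$ uniformly on $1<\omega<3$.*

## 9 Conclusion and Discussion

We have determined the communication cost of replicated DP noise up to a constant factor at every overhead, and to leading order near the curator's accuracy. In Algorithm 1 the whole leading term is spent in Step 3. Asymptotically, then, the expense lies in making the noise replicated, and the sampling is a lower-order cost.

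The upper bounds concern communication only. We have not optimized their constants or implemented them, and both hash decoding and codeword selection use exhaustive search. The lower bound treats pairwise pseudorandom streams as truly random. It does not cover other uses of cryptography, such as pseudorandom correlation generators. The exact value of $R^*$ at a fixed overhead, including Clover's $3/2$, remains open.

## Appendix A: Proof of Theorem 4

### A.1 Proof of the Lower Bound

We begin with the entropy inequality.

**Lemma 5.** *Let $r_0,r_1,r_2\in\mathbb R^d$ be bounded. Suppose that each $K_i$ determines $r_i$, and that $K_i$ is determined by $V_j$ and also by $V_l$. If the entropies below are finite, then for $0<\rho<1$,*
$$\begin{aligned}(2+\rho)\sum_jh(r_j|V_j)\le{}&(1-\rho^2)\sum_i\Big[h(r_j,r_l|K_i)+\tfrac d2\ln(1-\rho^2)\Big]\\&+3\rho(1+2\rho)\Big[h(r_0+r_1+r_2)+\tfrac d2\ln\tfrac{1+2\rho}3\Big].\end{aligned}$$

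*Proof.* Choose unit vectors $u_0,u_1,u_2\in\mathbb R^3$ with pairwise inner products $\rho$. Let $w=(u_0+u_1+u_2)/\sqrt{3+6\rho}$, which is a unit vector. Let $P_i$ be the projection onto the span of $u_j$ and $u_l$.

Form the $3\times d$ matrix $X=\sum_ju_jr_j^\top$, and put $X_t=X+\sqrt t\,G$ for an independent standard Gaussian matrix $G$. Define
$$A_j=h(u_j^\top X_t|V_j),\qquad B_i=h(P_iX_t|K_i),\qquad C=h(w^\top X_t),$$
$$\Phi(t)=(1-\rho^2)\sum_iB_i+3\rho(1+2\rho)\,C-(2+\rho)\sum_jA_j.$$
At $t=0$, linear changes of variables show that $A_j=h(r_j|V_j)$, and that $B_i$ and $C$ are the two bracketed expressions. So we must prove $\Phi(0)\ge0$.

Let $g_j=\mathbb E[u_j^\top G\mid V_j,X_t]$. Since $V_j$ determines $r_i$ and $r_l$, the part of $X_t$ orthogonal to $u_j$ is a function of $V_j$ plus independent noise. Dropping that part from the conditioning leaves $g_j$ unchanged, so (F2) gives
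$$2tA_j'=\mathbb E\|g_j\|^2.$$

A vector in the range of $P_i$ whose inner products with $u_j,u_l$ are $x,y$ has squared norm $(x^2+y^2-2\rho xy)/(1-\rho^2)$. This function is convex. Moreover, $(K_i,P_iX_t)$ is determined both by $(V_j,X_t)$ and by $(V_l,X_t)$. The tower property and Jensen's inequality therefore give
$$2tB_i'\le\frac{\mathbb E\big[\|g_j\|^2+\|g_l\|^2-2\rho\langle g_j,g_l\rangle\big]}{1-\rho^2}.$$
In the same way,
$$2tC'\le\frac{\mathbb E\|g_0+g_1+g_2\|^2}{3+6\rho}.$$

Substitute these bounds into $\Phi'$. The cross terms cancel, and each $\mathbb E\|g_j\|^2$ has coefficient $2+\rho-(2+\rho)=0$. Thus $\Phi'\le0$.

As $t\to\infty$, each entropy equals half its dimension times $\ln(2\pi et)$, plus a vanishing term. The logarithms cancel, because $6(1-\rho^2)+3\rho(1+2\rho)=3(2+\rho)$. Hence $\Phi(t)\to0$, and so $\Phi(0)\ge0$. ∎

Now fix a generator and put $v=\mathbb E\|\eta\|^2/d$. We may assume $v\le3\sigma^2$. We may also assume $R>0$, since the case $R=0$ follows by letting $R\to0$. Below, $o(d)$ means $d\cdot o(1)$ in the limit of the theorem.

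**Step 1: Privacy forces entropy.** We claim that, for each view $V=V_j$,
$$H(\eta|V)\ge\tfrac d2\ln(2\pi e\sigma^2)-o(d).\tag{2}$$

Fix $\gamma\in(0,1)$. Independently draw $N\sim\mathcal N(0,\gamma^2\sigma^2I_d)$ and $U$ uniform on $[-\frac12,\frac12)^d$. Write $N+U=D+F$ with $D=\lfloor N+U\rceil$. Then $F$ is uniform on the unit cube, so
$$h(\eta+U|V)=H(\eta|V),\qquad h(\eta+U+N|V)=H(\eta+D|V,F).$$
By (F4), reducing $\eta+D$ modulo $p$ changes the last entropy by $o(d)$. After this reduction, the difference of the two entropies is $I(D;V,\eta+D\mid F)$.

For a $\sigma$-private pair, this information is at most the average over $D$ of the Kullback–Leibler divergence of $(V,\eta+D)$ from $(V,\eta)$. That average is at most $\mathbb E\|D\|^2/(2\sigma^2)=d\gamma^2/2+o(d)$. By (F3), passing to the actual pair costs another $o(d)$.

Write $H(\eta|V)=\frac d2\ln(2\pi eQ)$. Then (F1) gives $1+\gamma^2\sigma^2/Q\le e^{\gamma^2+o(1)}$. Letting $\gamma\to0$ slowly proves (2).

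**Step 2: Only the third server creates correlation.** Let $K_i$ consist of the public coins, the string $T_i$, and the messages between $\mathcal S_j$ and $\mathcal S_l$. If $\mathcal S_i$ sends $c_i$ bits, then
$$I(V_j;V_l\mid K_i)\le c_i\ln2.\tag{3}$$

Indeed, the left side is initially zero. A bit sent between $\mathcal S_j$ and $\mathcal S_l$ is a function of one of their views and joins the conditioning, so it cannot increase the information. A bit sent to $\mathcal S_i$ changes nothing. A bit sent by $\mathcal S_i$ enlarges one of the two views and adds at most $\ln2$.

**Step 3: Lifting the shares to the integers.** Add a public uniform sharing of zero, so that $y_0$ and $y_1$ are uniform and independent of $\eta$. Represent them in $[0,p)^d$, and redefine $y_2=\eta-y_0-y_1$ over the integers.

Server $\mathcal S_0$ knows $y_1$ and $(y_0-\eta)\bmod p$. These determine the integer $y_2$ up to a wrap of $\pm p$, which occurs in coordinate $k$ with probability $\mathbb E|\eta_k|/p$. So $H(y_2|V_0)=o(d)$ by (F4), and likewise $H(y_2|V_1)=o(d)$.

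Add $y_2$ to $V_0$ and $V_1$. This preserves (2) and (3) up to $o(d)$. Next add $y_i$ to $K_i$. This cannot increase the left side of (3), because $y_i$ is a function of $V_j$.

Since $V_j$ determines $y_l$ and $V_l$ determines $y_j$, we have
$$H(y_l|K_i)=I(y_l;V_l|K_i)+H(\eta|V_l),$$
$$H(y_j|y_l,K_i)\le I(V_j;V_l|y_l,K_i)+H(\eta|V_j).$$
The two informations sum to $I(V_j;V_l|K_i)$. Put $\bar H=\frac13\sum_jH(\eta|V_j)$. Summing over $i$ gives
$$\sum_iH(y_j,y_l|K_i)\le Rd\ln2+6\bar H+o(d).\tag{4}$$

**Step 4: Applying Lemma 5.** Put $r_i=y_i+U_i$, where the $U_i$ are independent and uniform on $[-\frac12,\frac12)^d$. Add $U_i$ to $K_i$, $V_j$ and $V_l$. Then
$$h(r_j|V_j)=H(\eta|V_j),\qquad h(r_j,r_l|K_i)=H(y_j,y_l|K_i),$$
and $h(r_0+r_1+r_2)\le\frac d2\ln\big(2\pi e(v+\frac14)\big)$.

Take $\rho=\sqrt{1-2^{-2R/3}}$, so that $Rd\ln2+\frac{3d}2\ln(1-\rho^2)=0$. Insert (4) into Lemma 5, and use $3(2+\rho)-6(1-\rho^2)=3\rho(1+2\rho)$. This gives
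$$\bar H\le\frac d2\ln\Big(2\pi e\big(v+\tfrac14\big)\frac{1+2\rho}3\Big)+o(d).$$
Together with (2), it yields $v/\sigma^2\ge3/(1+2\rho)-o(1)$. Solving $\omega=3/(1+2\rho)$ for $R$ gives $R=\Lambda(\omega)$. ∎

### A.2 Proof of the High-Rate Bound

The left inequality follows from $\Lambda(1+\xi)\ge\frac32\log_2\frac1{3\xi}$. For the right inequality we analyze Algorithm 1.

Poisson summation gives
$$\vartheta(x):=\sum_{z\in\mathbb Z}e^{-(x+z)^2/(2s^2)}=\sqrt{2\pi}\,s\Big(1+2\sum_{m\ge1}e^{-2\pi^2s^2m^2}\cos2\pi mx\Big).$$
Since $s\ge\log_2(1/\xi)\ge4$, it follows that $\vartheta\ge\sqrt{2\pi}\,s/(1+\xi)$ and $|(\ln\vartheta)''|\le\xi/s^2$.

**Lemma 2 applies.** We define $Z_k$ by rejection sampling from secret random bits. A trial draws $g\ge0$ with probability $2^{-g-1}$ and a uniform integer $m\in[0,s)$. It proposes $z=sg+m$ or $z=-1-sg-m$ with equal probability. It accepts if a fresh uniform real in $[0,1)$ is below
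$$2^{g-2}e^{-(z+\varphi_k)^2/(2s^2)}.$$
Because $|z+\varphi_k|\ge s(g-1)$, this threshold is at most 1 and is $O(1)$-Lipschitz in $\varphi_k$. A trial proposes and accepts $z$ with probability $e^{-(z+\varphi_k)^2/(2s^2)}/(16s)$. So the output has the required law, and each trial succeeds with probability at least $1/8$.

For $h\ge\log_2s$, the circuit $\Gamma_h$ runs the first $h$ trials using $h$ digits of each real. It returns $\bot$ if no trial accepts, some $g\ge h$, or some comparison is unresolved at accuracy $O(2^{-h})$. Its size is polynomial in $h$, and it returns $\bot$ with probability at most $(7/8)^h+O(h2^{-h})$. The digits of $\{r_0\}$, $\{r_1\}$ and $u$ are each known to two servers, so they are stored for free. Thus Lemma 2 applies with $h_0=O(\log s)$.

**Distribution.** Consider the ideal execution, in which conversion and decoding are correct. In each coordinate, $r_0+r_1+r_2=\varphi+Z$. Given $r_0$ and $r_1$, this sum has a uniform fractional part, and therefore has density $e^{-x^2/(2s^2)}/\vartheta(x)$. Its second moment is at most $(1+\xi)s^2$.

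Up to a constant, the negative logarithm of the joint density of $(r_0,r_1,r_2)$ is
$$\frac{r_0^2+r_1^2}{2S^2}+\frac{(r_0+r_1+r_2)^2}{2s^2}+\ln\vartheta(r_0+r_1+r_2).$$
Its second derivative in any one variable is at most $(1+2\xi)/s^2=\tau^2/\sigma^2$.

**Privacy.** In the ideal execution, $V_j$ can be simulated from $(r_i,r_l)$ alone. Lemma 2 covers Step 2. In Step 3, the message from $\mathcal S_2$ is uniform to its recipient. Each of the other two messages is $MW$ minus a value that its recipient knows. Finally, $u$ and $W$ are the fractional and integer parts of $r_2$. Lemma 1, applied to $\tau r_j$, now shows that the ideal pair is $\sigma$-private.

**Error.** We have $\mathbb E|W_k|\le2S+2s+1\le3S$. By the law of large numbers, $\|W\|_1\le4Sd$ with probability tending to 1.

This ball contains at most $(2e(4S+1))^d\le(23S)^d$ integer points, and they are distinct modulo $q$. So another point has the same hash as $W$ with probability at most $2^{-\lambda}$.

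The real and ideal executions therefore differ with probability at most $2^{1-\lambda}+o(1)$. For large $\lambda$ and $d$, this is below $\min(\delta,p^{-2})$. The generator is then $(\sigma,\delta)$-private, and failures add at most 1 to the mean squared noise.

**Overhead and rate.** Rounding changes each coordinate of the sum by at most $3/2$, and reduction modulo $p$ cannot increase its absolute value. As $\sigma\to\infty$, the overhead is thus at most $(1+\xi)(1+2\xi)+o(1)\le1+4\xi$.

As $d\to\infty$, the rate is at most
$$3\log_2(23S)+(\log s)^{O(1)}=\tfrac32\log_2\tfrac1\xi+\big(\log\log\tfrac1\xi\big)^{O(1)}.$$
Replacing $\xi$ by $\xi/4$ completes the proof. ∎

### A.3 Proof of the Low-Rate Bound

Consider an ideal experiment that samples (1) and plants $r_1$ and $r_2$ at uniform positions in their codebooks. The protocol's selection rule is the posterior law of each position in this experiment. In both experiments $r_0$ has the same law, and the two indexed codebooks are independent given $r_0$. So by (F5), the distance between the experiments tends to zero as $d\to\infty$.

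In the ideal experiment, $V_j$ consists of $(r_i,r_l)$ and independent randomness. Given these, $r_j$ is Gaussian with variance 1 in each coordinate. This is immediate for $j=1,2$. For $j=0$, the conditional precision is $(1-2a^2)+2a^2=1$. Lemma 1 gives privacy.

The sum of the shares has variance
$$2+\frac{(1-2a)^2}{1-2a^2}=\frac{3-4a}{1-2a^2}.$$
Rounding and the vanishing distance between the experiments are handled as in Appendix A.2. Each of the two indices needs a rate just above $\frac12\log_2\frac{1-a^2}{1-2a^2}$, the mutual information between $r_0$ and $r_1$ in bits. This proves the low-rate bound.

As $\omega\to3$, this bound is asymptotic to $(3-\omega)^2/(16\ln2)$, while $\Lambda(\omega)$ is asymptotic to $(3-\omega)^2/(24\ln2)$. As $\omega\to1$, Appendix A.2 gives $R^*/\Lambda\to1$. On any compact interval in between, $R^*$ is bounded by monotonicity and $\Lambda$ is bounded away from zero. Hence $R^*=\Theta(\Lambda)$. ∎

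## Appendix B: Proof of Lemma 2

**Correctness.** If all lifts in a repetition succeed, Step 4 adds $D$ to the selected sub-block and zero to the others. By induction on the level, $x=Z$ on every unflagged block.

**Size of records.** The number of lifts per coordinate is at most
$$1+\sum_t\frac{\sqrt{b_t}\,n_t(b_t+1)}{n_t^2b_t}\le2.$$
We claim that realized values within a level-$t$ block have at most $b_t^2$ bits. This holds for $t=0$ when $b_0$ is large. At level $t$, each coordinate of $x$ is one realized value plus at most $b_t$ products of two such values. So the residuals and their lifts have $O(b_t^2)\le b_{t+1}^2$ bits, which proves the claim.

The record, the circuit in Step 3, and the cost of lifting one residual vector are therefore all at most $b_t^{a'}$. Here $a'$ depends on $a$ but not on $\kappa$. Set $\kappa=\lceil a'\rceil$.

**Communication.** Level 0 costs $b_0^{O(1)}$ bits per coordinate. In one repetition, Step 1 costs $O(n_t^2)$ and Steps 2–4 cost $O(n_tb_t^{a'})=O(n_t^2)$. So level $t+1$ costs $O(b_t^{-1/2})$ bits per coordinate, and these costs sum to $O(1)$.

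**Error.** Flags of distinct blocks at the same level are independent. Let $\beta_t$ bound their probability. We may take $\beta_0=b_0(2^{-b_0/a}+2^{1-b_0})$, so $n_0^2\beta_0\le1/4$ when $b_0$ is large.

Suppose $n_t^2\beta_t\le1/4$. A new flag requires more than $\sqrt{b_t}$ flagged sub-blocks, a coordinate on which $\Gamma_{b_t}$ returns $\bot$, or a failed lift. Hence
$$\beta_{t+1}\le4^{-\sqrt{b_t}}+b_{t+1}\big(2^{-b_t/a}+2^{1-b_t}\big)\le2^{-\sqrt{b_t}}.$$
Since $n_{t+1}$ is polynomial in $b_t$, this gives $n_{t+1}^2\beta_{t+1}\le1/4$, and the induction continues. All requirements on $b_0$ can be met with $b_0=O(h_0)$.

Stop at the first $t\ge1$ with $\sqrt{b_{t-1}}\ge\lambda+\log_2d$, and pad $d$ to a multiple of $b_t=(h_0\lambda\log d)^{O(1)}$. By a union bound, no final block is flagged except with probability $2^{-\lambda}$.

**Privacy.** Only lifts reveal anything. Conditioned on the entire preceding execution, the two values that a lift reveals to a server have a fixed law. The simulator of Section 3.2 can therefore generate them itself. ∎

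## Appendix C: Security Analysis

*Proof of Proposition 3.* Every message in the Boolean computation is a polynomial of degree at most two over $\mathbb F_2$ in replicated shares and pairwise masks. Every message in Step 3 of Algorithm 1 is a polynomial of degree at most two over $\mathbb F_q$ in lifted shares, $\lfloor r_0\rfloor$, $\lfloor r_1\rfloor$, $\mu$ and earlier messages. Each of these values, and the message itself, is known to the sender and to another server. So (F6) applies to every round.

Replace each proof by its ideal functionality. By induction on rounds, every accepted message equals its value in the semi-honest execution with the same random strings. An incorrect message makes the honest servers abort before they use it. The corrupted server thus receives only part of its semi-honest view, and every honest output is the semi-honest one.

All blocks are processed in parallel, so the number of rounds is $(h_0\lambda\log d)^{O(1)}$. Give each proof an error of $2^{-\lambda}$ divided by the number of proofs. The total error is then at most $2^{-\lambda}$. For fixed $\xi$ and $\lambda$, the additional communication is polylogarithmic in $d$. ∎
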